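# Reconstruction of Nonlinear Cyclostationary Networks from a Few Long Periods: The Threshold Four and the Role of Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networks in power systems and climate science are often observed for only a few cycles of a long period. If the couplings vary arbitrarily within the period, their values at a given phase cannot be estimated consistently from such a record. This article shows that the directed graph can nevertheless be recovered, and determines the number of periods required. Consider a mixing network with finite memory and bounded in-degree. Its signals are either finite-valued, or real-valued with Lipschitz dynamics, bounded densities and bounded first moments. Links may be nonlinear and may form feedback loops. If the period is known and long enough, four periods suffice to find every link above a prescribed strength, with no spurious link. Under geometric mixing the period need only be polylogarithmic in the number of nodes. Three periods do not suffice, however long they are. For binary networks of fixed size with unbounded memory and transition probabilities bounded below, a fixed number of periods, of length polynomial in the inverse link strength, suffices if and only if the memory fades exponentially. That number is four for fast decay, and it tends to infinity as the decay slows.**

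## I. INTRODUCTION

Signals with repeating statistics appear wherever a system follows a clock. Electrical demand follows the week and the year, climate follows the seasons, and machines follow their duty cycles. Often the period is long and the record covers few cycles. Five years of hourly data contain more than forty thousand samples, but only five visits to each hour of the year. When several clocks act together, the period is their least common multiple and the shortage is worse.

Talukdar, Prakash, Materassi and Salapaka [1] reconstruct a linear network of $m$ processes of period $T$ by blocking each signal into vectors of length $T$. They show that the Wiener filter of the blocked process connects a node only to its kins, that is, its parents, children and spouses. This is a statement about exact spectra. A lag-window estimate of the $mT\times mT$ spectral matrix from $K$ periods has rank at most $K$, so it is singular until $K\ge mT$.

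The difficulty is not peculiar to that estimator. If the couplings are arbitrary functions of the phase, every phase has its own parameters and supplies only $K$ observations of them, as in the problem of Neyman and Scott [2]. Only the graph is common to all phases. How many periods does it take to learn it?

In this article the answer is shown to be four for mixing networks with finite memory and bounded in-degree, under the regularity conditions of Section III and for a long, known period. The number does not depend on the size, degree or memory length of the network, or on the strength of the links. These affect only how long the period must be. Linearity, Gaussian noise and smooth variation over the period are not assumed. Conversely, a record of slightly fewer than four periods can have the same distribution with and without a link. For binary networks of fixed size with unbounded memory, exponential fading is shown to be the exact condition for a fixed number of polynomially long periods to suffice.

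Section II collects definitions and Section III introduces the model. Section IV develops the statistic used to detect links. Section V proves the four-period theorem and its converse, and discusses earlier work. Section VI treats fading memory, and Section VII concludes.

Notation:

$\mathbf 1\{\cdot\}$: indicator of an event

$TV(P,Q)$: total variation distance, $\sup_E|P(E)-Q(E)|$

$P^{\otimes K}$: law of $K$ independent draws from $P$

$\nu^+,\ \nu^-,\ \|\nu\|$: positive part, negative part and variation norm of a signed measure

## II. DEFINITIONS

*Definition 1 (Directed Graph and Parents):* A directed graph is a pair $G=(V,A)$, where $V=\{1,\dots,m\}$, $m\geq 2$, and $A$ is a set of ordered pairs of distinct nodes, called links. The parents of $j$ are $\mathcal P_j:=\{i:(i,j)\in A\}$. Directed cycles are allowed.

*Definition 2 (Cyclostationary Process):* A process $x(t)=(x_1(t),\dots,x_m(t))$, $t\in\mathbb Z$, is cyclostationary with period $T$ if its law is invariant under a time shift by $T$. The phase of $t$ is its residue modulo $T$.

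This is the strict-sense notion. The period need not be minimal.

*Definition 3 (Mixing Coefficient):* For $\tau\ge1$, $\beta(\tau)$ is the supremum over $t$ of the total variation distance between the joint law of $(x(s))_{s\le t}$ and $(x(s))_{s\ge t+\tau}$ and the product of their laws.

*Definition 4 (Windows):* Given a depth $w$, the window at phase $t$ in period $r$ is
$$X_t^r:=\big(x(t+(r-1)T-s)\big)_{0\le s\le w}.$$

For a cyclostationary process, $X_t^1,X_t^2,\dots$ have the same law. In general they are dependent.

## III. PERIODIC DYNAMIC GRAPHS

Fix a known measurable function $\varphi$ on the signal values, with $|\varphi|\le1$.

*Definition 5 (Periodic Dynamic Graph):* A Periodic Dynamic Graph (PDG) is a cyclostationary process of period $T$, together with functions $F_{j,t}=F_{j,t+T}$ such that
$$f_{j,t}:=E[\varphi(x_j(t))\mid x(s),\,s<t]=F_{j,t}(x(t-1),x(t-2),\dots).$$
For $i\ne j$, its graph contains $(i,j)$ if some $F_{j,t}$ depends on the past of node $i$.

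Nothing relates the functions $F_{j,t}$ at different phases. A link may change sign or shape, or switch off, from one sample to the next.

*Definition 6 (Strength):* For $i\ne j$ let
$$\sigma_{ji}^2(t):=E\big(f_{j,t}-E[f_{j,t}\mid x_k(s),\,k\ne i,\,s<t]\big)^2,\qquad \sigma_{ji}^2:=\frac1T\sum_{t=1}^T\sigma_{ji}^2(t).$$
The strength of $(i,j)$ is $\sigma_{ji}$.

Thus $\sigma_{ji}^2$ is the average increase in prediction error when node $i$ is ignored, as in Granger [3]. It vanishes if $(i,j)\notin A$, and always $\sigma_{ji}^2(t)\le1$.

*Definition 7 ($\kappa$-Reconstruction):* Let $0<\kappa\le1$. A set $\hat A$ is a $\kappa$-reconstruction if
$$\{(i,j):\sigma_{ji}\ge\kappa\}\subseteq\hat A\subseteq A.$$

If all links have strength at least $\kappa$, this means $\hat A=A$.

*Definition 8 (Regular PDG):* Let $d,L\ge1$ be integers and let $B\ge1$. A PDG is $(d,L,B)$-regular if $|\mathcal P_j|\le d$ for all $j$, each $F_{j,t}$ depends only on the last $L$ instants, and one of the following holds.

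- **(F)** The signals take values in a known alphabet of at most $B$ symbols.
- **(R)** The signals are real, $E|x_j(t)|\le B$, any $r$ distinct variables $x_j(t)$ have a joint density bounded by $B^r$, and each $F_{j,t}$ is $B$-Lipschitz in the maximum norm.

As an example of (R), consider a cyclostationary solution with bounded first moments of
$$x_j(t)=g_{j,t}(x(t-1),\dots,x(t-L))+e_j(t).$$
Let the $g_{j,t}$ be uniformly Lipschitz. Let the noises be independent of one another and of the past, with uniformly bounded densities and otherwise arbitrary periodic laws. Successive conditioning gives the density bound. With $\varphi=\tanh$, $F_{j,t}$ is a strictly increasing Lipschitz function of $g_{j,t}$, so the graph of the PDG is the graph of these equations. Linear networks with periodically varying, strictly causal FIR links are a special case.

## IV. COINCIDENCE STATISTICS

Let $(Z,U,Y)$ be a random triple, with $Z,U$ finite-valued and $|Y|\le1$. In the application, $Y$ is the output of a node, $U$ is the past of a candidate parent, and $Z$ is the past of other nodes. Write $P(z,u)$ and $P(z)$ for the probabilities of their values, and put
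$$\mu(z,u):=E[Y\mid z,u],\qquad \mu(z):=E[Y\mid z],\qquad \Delta(z,u):=\mu(z,u)-\mu(z).$$
Values of probability zero are omitted from sums.

Fix sets $\mathcal Z,\mathcal U$ of admissible values. For four triples define
$$h:=\mathbf 1\{Z_1=Z_2=Z_3=Z_4\in\mathcal Z\}\,\mathbf 1\{U_1=U_3\in\mathcal U\}\,(Y_1-Y_2)(Y_3-Y_4).\tag{1}$$
This is a variant of the four-sample statistic used for conditional independence testing in [4], [5].

*Lemma 4.1:* For four independent copies of $(Z,U,Y)$,
$$Eh=\sum_{\mathcal Z\times\mathcal U}P(z,u)^2P(z)^2\Delta(z,u)^2.\tag{2}$$
Moreover, for every $\eta>0$,
$$|\mathcal Z|^3|\mathcal U|\,Eh\ge\eta^3\Big(\sum_{\mathcal Z\times\mathcal U}P(z,u)\Delta(z,u)^2-8\eta\Big).\tag{3}$$

*Proof:* Split (1) according to the common values $z,u$. Each term is the product of two independent copies of
$$\mathbf 1\{Z_1=z,U_1=u\}\,\mathbf 1\{Z_2=z\}\,(Y_1-Y_2),$$
whose mean is $P(z,u)P(z)\Delta(z,u)$. This gives (2).

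The cells with $P(z,u)<\eta/(|\mathcal Z||\mathcal U|)$ or $P(z)<\eta/|\mathcal Z|$ have total probability at most $2\eta$, and $\Delta^2\le4$. On all other cells $P(z,u)P(z)^2\ge\eta^3/(|\mathcal Z|^3|\mathcal U|)$. This gives (3). ■

The weights in (2) are unknown and vary with the phase. They are nonnegative, however, so the contributions of different phases cannot cancel. The next lemma allows averaging over phases within one dependent record. It uses the blocking method of [6].

*Lemma 4.2:* Let $x$ be cyclostationary with period $T>w+\tau$, and let $I:=\{w+\tau+1,\dots,T\}$. Let $\mathcal G$ be a finite family of functions of $K$ windows of depth $w$, bounded in modulus by $M$. Denote by $\bar g_t$ the mean of $g$ on $K$ independent copies of $X_t^1$. Then, for $\lambda>0$,
$$\Big|\frac1T\sum_{t\in I}\big(g(X_t^1,\dots,X_t^K)-\bar g_t\big)\Big|<\lambda\quad\text{for all }g\in\mathcal G,$$
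except with probability at most
$$KT\beta(\tau)+2(w+\tau)|\mathcal G|\exp\Big(-\frac{\lambda^2T}{2M^2(w+\tau)}\Big).\tag{4}$$

*Proof:* Divide $I$ into residue classes modulo $w+\tau$. Each has at most $T/(w+\tau)$ elements. Within a class, the windows from all $K$ periods are at time distance at least $\tau$ from one another. By induction, the joint law of $n$ such windows is within $(n-1)\beta(\tau)$ of the product law. Summed over the classes, these errors are at most $KT\beta(\tau)$.

Under the product law, apply Hoeffding's inequality to the sum over one class, with deviation $\lambda T/(w+\tau)$. A union bound over $\mathcal G$ and over the classes gives (4). ■

## V. NETWORK RECONSTRUCTION

*Theorem 5.1 (Four Periods Suffice):* There is a constant $\Gamma=\Gamma(d,L,B,\kappa)$, polynomial in $1/\kappa$ for fixed $d,L,B$, with the following property. Let $0<\delta\le1/4$. Consider a $(d,L,B)$-regular PDG and an integer $\tau\ge1$ such that
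$$\beta(\tau)\le\frac{\delta}{8T},\qquad T\ge\Gamma\,\tau\log\frac{m\tau}{\delta}.\tag{5}$$
An algorithm that knows $T,d,L,B,\kappa,\tau$ and observes $x(1),\dots,x(4T)$ returns a $\kappa$-reconstruction with probability at least $1-\delta$.

In particular, if $\beta(\tau)\le m^ce^{-\tau/c}$ for all $\tau$, it suffices that $T\ge\Gamma'\log^2(m/\delta)$, where $\Gamma'$ depends only on $d,L,B,\kappa,c$.

*Proof:* Put $D:=(2d+2)L$ and $\eta:=\kappa^2/64$.

*Quantization.* In case (F), every symbol is admissible. In case (R), put $R:=16DB/\kappa^2$. Divide $[-R,R]$ into the fewest intervals of equal length $\varepsilon$ such that
$$(2RB)^{3D}B^2\varepsilon^2\le\eta^4.\tag{6}$$
These intervals are the admissible symbols. Values outside $[-R,R]$ receive one further, inadmissible symbol. In either case let $n_0$ be the number of admissible symbols.

*The test.* Fix $i\ne j$ and a set $S$ with $j\in S$, $i\notin S$ and $|S|\le2d+1$. At time $t$, let $Z$ be the quantized values of the nodes in $S$ at lags $1,\dots,L$. Let $U$ be those of node $i$, and let $Y:=\varphi(x_j(t))$. A value of $Z$ or $U$ is admissible if all its symbols are. Define
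$$g:=|\mathcal Z|^3|\mathcal U|\,h,\qquad Q_{ji}(S):=\frac1T\sum_{t=L+\tau+1}^{T}g(X_t^1,\dots,X_t^4),$$
using windows of depth $L$. Put $(i,j)$ in $\hat A$ if
$$\max_{S_1}\min_{S_2}Q_{ji}(\{j\}\cup S_1\cup S_2)\ge7\eta^4,\tag{7}$$
where $S_1,S_2$ range over the subsets of $V\setminus\{i,j\}$ of size at most $d$.

By the tower property, $\mu(z,u)$ and $\mu(z)$ are conditional averages of $f_{j,t}$. This is used in both of the following cases.

*Absent links.* Suppose $i\notin\mathcal P_j$ and $S\supseteq\mathcal P_j$. In case (F), $f_{j,t}$ is a function of $Z$, so $\Delta=0$ and $\bar g_t=0$.

In case (R), $f_{j,t}$ varies by at most $B\varepsilon$ on an admissible cell $\{Z=z\}$. Hence $|\Delta|\le B\varepsilon$ there. The density bound gives
$$|\mathcal Z||\mathcal U|P(z,u)\le(2RB)^D,\qquad|\mathcal Z|P(z)\le(2RB)^D.$$
By (2) and (6), in both cases
$$\bar g_t\le\eta^4.\tag{8}$$

*Strong links.* Suppose $\sigma_{ji}\ge\kappa$ and $S\supseteq\mathcal P_j\setminus\{i\}$. Let $\Omega$ be the event that $(Z,U)$ is admissible. In case (R), $P(\Omega^c)\le DB/R=4\eta$, and on $\Omega$ we have $|f_{j,t}-\mu(Z,U)|^2\le B^2\varepsilon^2\le\eta$. In case (F), both errors vanish.

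The variable $\mu(Z)$ is a function of the past of nodes other than $i$. Therefore
$$\sigma_{ji}^2(t)\le E(f_{j,t}-\mu(Z))^2\le16\eta+2\eta+2\sum_{\mathcal Z\times\mathcal U}P(z,u)\Delta(z,u)^2.$$
By (3), $\bar g_t\ge\eta^3(\sigma_{ji}^2(t)/2-17\eta)$. Take $\Gamma$ large enough that $L+\tau\le2\eta T$. Since $\sigma_{ji}^2(t)\le1$ at the omitted phases,
$$\frac1T\sum_{t=L+\tau+1}^T\bar g_t\ge\eta^3\Big(\frac{64\eta-2\eta}{2}-17\eta\Big)=14\eta^4.\tag{9}$$

*Fluctuations.* Apply Lemma 4.2 with $K=4$, $\lambda=6\eta^4$ and $M=4n_0^{3D}$ to the at most $m^{2d+2}$ statistics. The ratio $M/\lambda$ is polynomial in $1/\kappa$. So for a suitable $\Gamma$, condition (5) makes (4) at most $\delta$.

Outside the exceptional event, an absent link fails (7): for any $S_1$, take $S_2=\mathcal P_j$ and use (8). A strong link passes (7): take $S_1=\mathcal P_j\setminus\{i\}$ and use (9).

For the last assertion take $\tau=\lceil c\log(8m^cT/\delta)\rceil$. ■

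The fourth period cannot be dispensed with. For weak links, almost all of it is needed.

*Theorem 5.2 (Four Periods Are Necessary):* Let $\kappa^2\le1/56$ and suppose that
$$N+1\le(4-56\kappa^2)T.$$
Every algorithm that observes $x(1),\dots,x(N)$ fails to return a $\kappa$-reconstruction, with probability at least $1/2$, on some PDG of period $T$ with two $\pm1$-valued nodes, $\varphi(x)=x$, $d=L=1$ and $\beta(2)=0$.

*Proof:* Let the pairs $(U_t,Y_t):=(x_1(t-1),x_2(t))$ be independent over $t$, with laws that depend on the phase. The record involves only the pairs $1,\dots,N+1$. At least $56\kappa^2T$ phases occur at most three times among them. Call these phases short. At all other phases let the pair be uniform on $\{\pm1\}^2$.

At a short phase use the law
$$P_\theta(u,y):=\frac{1+au+by}{4},\qquad(a,b):=\tfrac12(\cos\theta,\sin\theta).$$
Choose $\theta$ independently for each short phase, and keep it in every period. Under prior 0 it is uniform on the four even multiples of $\pi/4$. Under prior 1 it is uniform on the four odd multiples.

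The probability of any outcome of at most three pairs is a trigonometric polynomial in $\theta$ of degree at most three. Its average over any four equally spaced angles equals its constant coefficient. Hence the record has exactly the same law under both priors.

Under prior 0 we have $ab=0$. Then $P_\theta$ is a product law and the link $(1,2)$ is absent.

Under prior 1 we have $\operatorname{Var}U_t=7/8$ and $|\operatorname{Cov}(U_t,Y_t)|=|ab|=1/8$ at each short phase. The function $E[Y_t\mid U_t]$ is affine, and $U_t$ is independent of $(x_2(s))_{s<t}$. Thus
$$\sigma_{21}^2(t)=\frac{1/64}{7/8}=\frac1{56}$$
at those phases, and $\sigma_{21}\ge\kappa$.

The link must be omitted under prior 0 and reported under prior 1. The two error probabilities therefore sum to at least one. ■

*Note:* These networks are linear in the wide sense. They satisfy $x_2(t)=c_tx_1(t-1)+e_2(t)$, with a periodic gain $c_t$ and with $e_2$ uncorrelated with $x_1$. The theorem also holds in class (R), with $B=2$. Replace each sign $s$ by $2s+\xi$, with independent $\xi$ uniform on $[-1,1]$, and let $\varphi$ clip its argument to $[-1,1]$.

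*Corollary 5.1 (Length of the Period):* In case (F), suppose that any $(2d+2)L$ distinct variables take any prescribed values with probability at least $p_0$. Then Theorem 5.1 holds with $\Gamma=\Gamma_0(d,L,p_0)\kappa^{-4}$.

Conversely, let $\kappa\le1/2$. If $K$ periods give a $\kappa$-reconstruction with probability at least $3/4$ for all $\pm1$-valued networks with $\varphi(x)=x$, $d=L=1$, $p_0=1/64$ and $\beta(2)=0$, then $K^2T\kappa^4\ge2\log\lfloor m/2\rfloor$.

*Proof:* Use $h$ without normalization. By (2), the two cases in the proof of Theorem 5.1 give $\bar h_t=0$ and $\bar h_t\ge p_0^3\sigma_{ji}^2(t)$. Require $L+\tau\le\kappa^2T/2$, and use $p_0^3\kappa^2/4$ both as the threshold and as $\lambda$.

For the converse, compare independent fair signs with the following prior. Select one of $\lfloor m/2\rfloor$ disjoint node pairs at random. Give its pairs $(U_t,Y_t)$ the law $(1\pm\kappa uy)/4$, with an independent fair sign for each phase. This link has strength $\kappa$. For a fixed node pair, the likelihood ratio has second moment at most
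$$\Big[\tfrac12(1+\kappa^2)^K+\tfrac12(1-\kappa^2)^K\Big]^T\le e^{K^2T\kappa^4/2}.$$
The ratios of different node pairs are independent under the law of fair signs. So the $\chi^2$ divergence is at most $e^{K^2T\kappa^4/2}/\lfloor m/2\rfloor$. Success requires $TV\ge1/2$, and hence $\chi^2\ge1$. ■

Thus, for such networks with bounded $\tau$ and fixed $K\ge4$, the required period is of order $\kappa^{-4}\log m$. Instantaneous and non-causal links can be treated at the level of Markov blankets.

*Corollary 5.2 (Markov Blankets):* In Definitions 5, 6 and 8, replace the past by all variables other than $x_j(t)$, and replace the last $L$ instants by the instants within distance $L$ of $t$. Theorem 5.1 remains true.

*Proof:* Use the two-sided windows, of depth $2L$, and $D=(2d+2)(2L+1)$. The proof used the direction of time only to ensure that $Z$ and $U$ are functions of the conditioning variables. This still holds. ■

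For the Gaussian networks of [1] with FIR links and white noise, the graph in Corollary 5.2 is the support of the non-causal Wiener filter.

The procedure of Theorem 5.1 is as follows.

1. Cut the record into four periods and quantize the signals.
2. For each $i,j,S$, find the phases at which the recent past of $S$ coincides in all four periods.
3. Sum (1) over these phases and normalize to obtain $Q_{ji}(S)$.
4. Report the link $(i,j)$ if (7) holds.

For fixed $d,L$ this takes $O(m^{2d+2}T)$ arithmetic operations.

Wiener filtering was shown to be local for stationary networks in [7], and for cyclostationary networks in [1]. The works [8], [9] remove spouse links under structural assumptions, and [10] studies the identification of effects in periodic linear models. These guarantees concern exact spectra. Gao et al. [11] allow periodically changing mechanisms and prove correctness in the infinite-sample limit.

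Among results for finite records, [12] treats independent Gaussian blocks whose length exceeds three times the degree, and [13] relies on slow variation in time. Few samples per environment can suffice when the parameters are random perturbations of a common model [14], or when the mechanisms are drawn independently of one another [15]. Theorem 5.1 makes no such assumption on how the parameters vary.

Several ingredients of the proof are borrowed. Four-sample estimation within a stratum comes from [4], and its use with binned variables from [5], both for independent, identically distributed data. The search over candidate neighborhoods follows [16]. The contributions here are the guarantee from one dependent record, the proof that no method can use fewer periods, and the results on memory that follow.

## VI. RESULTS FOR FADING MEMORY

With unbounded memory, a longer window reduces the bias in $\Delta$. It also makes the weights in (2) differ between phases by exponentially large factors. A small bias at a heavily weighted phase can then imitate a true link at a lightly weighted one. This section shows that extra periods can correct the weights, and that extra periods can be unavoidable.

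Fix $m$, an alphabet of $q\ge2$ symbols, and $p_0>0$. No degree bound is imposed.

*Definition 9 (Fading Memory):* Let $v:\{0,1,\dots\}\to[0,1]$ be nonincreasing, with $v(0)=1$. The class $\mathcal C(v)$ consists of the PDGs in which the law of $x(t)$, given the past $\omega$, is a $T$-periodic kernel $p_t(\cdot\mid\omega)$ such that:

- every value of $x(t)$ has probability at least $p_0$;
- $TV(p_t(\cdot\mid\omega),p_t(\cdot\mid\omega'))\le v(r)$ whenever $\omega,\omega'$ agree in their last $r$ instants.

The functions $F_{j,t}$ are those computed from these kernels. In particular, $|F_{j,t}(\omega)-F_{j,t}(\omega')|\le2v(r)$ for such pasts.

*Definition 10 (Critical Number of Periods):* $K^*(v)$ is the least $K$ for which some $a<\infty$ has the following property. For all $\kappa\in(0,1]$ and $T\ge(2/\kappa)^a$, there is an algorithm using $K$ periods that returns a $\kappa$-reconstruction with probability at least $3/4$ on every member of $\mathcal C(v)$ of period $T$. If no such $K$ exists, $K^*(v):=\infty$.

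*Theorem 6.1:* Consider $m\ge3$ nodes with values $\pm1$, with $\varphi(x)=x$ and $p_0\le2^{-m}/5$.

1. $K^*(v)<\infty$ if and only if $v(r)\le C_v\rho^r$ for all $r$, for some $C_v<\infty$ and $\rho<1$.
2. If this holds with $\rho<2^{-3m/2}$, then $K^*(v)=4$.
3. For $v(r)=\rho^r$, $K^*(v)\to\infty$ as $\rho\to1$.

The proof follows from the three lemmas below.

### A. Exponentially Fading Memory

In this subsection $v(r)\le C_v\rho^r$ with $\rho<1$, and the alphabet is any finite set. Constants may depend on $m,q,p_0,C_v,\rho$, but not on $T$ or $\kappa$. The first lemma uses the coupling of [17].

*Lemma 6.1:* There is a constant $C_0$ such that, for every past $\omega$ before time $t$ and every event $E$ determined by finitely many of $x(t),x(t+1),\dots$,
$$C_0^{-1}P(E)\le P(E\mid\omega)\le C_0P(E).\tag{10}$$
Moreover, $\beta(\tau)$ decays exponentially, uniformly over $\mathcal C(v)$.

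*Proof:* Follow the same path from two different pasts. After $r$ steps, the ratio of the next transition probabilities is at most $1+v(r)/p_0$. Multiplying these bounds and averaging over one of the pasts gives (10), with $C_0:=\prod_{r\ge0}(1+v(r)/p_0)$.

Now couple the evolutions from two pasts maximally at each step. Condition on the history up to the start or up to a disagreement, and let $\xi$ be the time until the next disagreement. Then $P(\xi=r+1)\le v(r)$ and
$$P(\xi=\infty)\ge p:=\prod_{r\ge0}\big(1-\min\{v(r),1-p_0\}\big)>0.$$
For $\zeta>1$ close enough to one,
$$E[\zeta^\xi;\xi<\infty]\le1-p+\sum_{r\ge0}(\zeta^{r+1}-1)v(r)\le1-p/2.$$
The expected sum of $\zeta^s$ over all disagreement times $s\ge1$ is therefore at most $2/p$. A disagreement at some time $s\ge\tau$ has probability at most $2\zeta^{-\tau}/p$, and this bounds $\beta(\tau)$. ■

*Lemma 6.2:* $K^*(v)<\infty$. If $\rho<q^{-3m/2}$, then $K^*(v)\le4$.

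*Proof:* Fix $i\ne j$ and a phase $t$. Let $L_0$ be the least integer with $v(L_0)\le\kappa/8$. Use a window of depth $w=n\ell+L_0$. Before $t$, it consists of $n$ consecutive far blocks of length $\ell$, followed by $L_0$ near instants. The integers $\ell,n$ are chosen below.

Let $Z$ contain the values of all nodes other than $i$ at these $w$ instants. Let $U$ contain the values of node $i$ at the near instants, and let $Y=\varphi(x_j(t))$. All values are admissible. Let $P_k$ be the law of the part of $Z$ in far block $k$, and let $P_{\rm far}$ be the law of its whole far part. Put
$$W_k:=\sum_yP_k(y)^4,\qquad W:=\sum_yP_{\rm far}(y)^4.$$
Successive conditioning with (10) gives
$$C_0^{-4n}\prod_kW_k\le W\le C_0^{4n}\prod_kW_k.\tag{11}$$

*The size of $\bar h_t$.* If the link is absent, then $|\Delta|\le2v(w)$. By (2),
$$\bar h_t\le4v(w)^2\sum_zP(z)^4\le4C_v^2\rho^{2n\ell}\,W.\tag{12}$$

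Suppose instead that $\sigma_{ji}^2(t)\ge\kappa^2/2$. There are two pasts, differing only at node $i$, on which $F_{j,t}$ differs by at least $\kappa$. Otherwise the conditional variance of $f_{j,t}$, given the past of the other nodes, would be at most $\kappa^2/4$.

Let $(z_0,u)$ and $(z_0,u')$ be the near parts of these pasts. For every far word $y$, with $z=(y,z_0)$,
$$|\mu(z,u)-\mu(z,u')|\ge\kappa-4v(L_0)\ge\kappa/2.$$
Hence $\Delta(z,u)^2+\Delta(z,u')^2\ge\kappa^2/8$. Each of $P(z,u)$, $P(z,u')$ and $P(z)$ is at least $p_0^{L_0}P_{\rm far}(y)$. Therefore
$$\bar h_t\ge\tfrac18p_0^{4L_0}\kappa^2\,W.\tag{13}$$

*Removing the weight.* The factor $W$ depends on the phase. We cancel it approximately, one block at a time, using $K-4$ further periods. To compute the means in Lemma 4.2, regard these periods as independent copies of the whole process.

Let $\hat P_k$ be the empirical counterpart of $P_k$ in these copies. Put $N_0:=q^{m\ell}$ and
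$$G_k:=\Big(\sum_y\hat P_k(y)^4\Big)^{-1}\in[1,N_0^3].$$
Condition on the pasts of all these copies before block $k$. They remain independent. By (10), each takes the value $y$ with probability within a factor $C_0$ of $P_k(y)$, and $P_k(y)\ge p_0^\ell$. Choose $K$ so that
$$2N_0\exp\big(-(K-4)p_0^{2\ell}/(2C_0^2)\big)\le N_0^{-3}.\tag{14}$$
By Hoeffding's inequality, with conditional probability at least $1-N_0^{-3}$, every $\hat P_k(y)$ is within a factor $2C_0$ of $P_k(y)$. Since $W_k\le1$, it follows that
$$\tfrac12(2C_0)^{-4}\le W_k\,E[G_k\mid\text{pasts}]\le(2C_0)^4+1.$$
Apply this from the latest block to the earliest, and use (11). With $C_1:=32C_0^8$,
$$C_1^{-n}\le W\,E\prod_{k=1}^nG_k\le C_1^n.\tag{15}$$

The constant $C_1$ does not depend on $\ell$. We may therefore choose $\ell$ with $\rho^{2\ell}\le1/(2C_1^2)$, and then choose $K$ by (14). Neither choice involves $n$, $\kappa$ or $T$.

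*The test.* Let $g:=h\prod_kG_k$, with $h$ evaluated on the first four periods. Put $\lambda:=p_0^{4L_0}\kappa^4C_1^{-n}/128$. Choose the least $n\geq 1$ with $4C_v^2\,2^{-n}\le p_0^{4L_0}\kappa^4/128$.

For an absent link, (12) and (15) give $\bar g_t\le4C_v^2\,2^{-n}C_1^{-n}\le\lambda$.

If $\sigma_{ji}\ge\kappa$, then (13) applies at $\kappa^2T/2$ or more phases, and $\bar g_t\ge0$ at all phases. Provided $w+\tau\le\kappa^2T/4$, we obtain $T^{-1}\sum_{t\in I}\bar g_t\ge4\lambda$.

Report the link if $T^{-1}\sum_{t\in I}g(X_t^1,\dots,X_t^K)\ge2\lambda$. Both $L_0$ and $n$ are $O(\log(2/\kappa))$. So $1/\lambda$ and the bound $M=4N_0^{3n}$ are polynomial in $2/\kappa$. By Lemma 6.1, some $\tau=O(\log T)$ gives $KT\beta(\tau)\le1/8$. For a large enough constant $a$, all requirements hold and (4) is at most $1/4$ whenever $T\ge(2/\kappa)^a$.

*Fast decay.* If $\rho^2q^{3m}<1$, take $K=4$, $\ell=1$ and $g=h$. Use $q^{-3mn}\le W\le1$ in (12) and (13), and put $\lambda:=p_0^{4L_0}\kappa^4q^{-3mn}/128$. Some $n=O(\log(2/\kappa))$ gives $4C_v^2\rho^{2n}\le\lambda$, and the argument ends as before. ■

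### B. Slowly Fading Memory

We now work in the binary setting of Theorem 6.1. The construction imitates a link by weak common dependence on the remote past of a third node. Random perturbations of two regression functions are a familiar device for lower bounds [18]. Here they are given signed weights and spread over many lags by a telescoping sum.

*Lemma 6.3:* Let $K\ge2$, $\ell:=\lceil\log_2K\rceil$ and $0<v_0\le1$. There is $\gamma=\gamma(K,v_0)\in(0,1)$ with the following property. For a positive $v$ with $v(\ell)\ge v_0$, put
$$H_n:=1+2\sum_{k=1}^n\gamma^{k-1}\Big(\frac2{v(k\ell)}\Big)^{4K},\qquad J_n:=\Big\lfloor\frac{\gamma^{-n}}{16}\Big\rfloor,$$
$$T_n:=J_n(n\ell+2),\qquad\kappa_n^2:=\frac1{8H_n(n\ell+2)}.$$
If $J_n\ge64H_n$, no algorithm using $K$ periods returns a $\kappa_n$-reconstruction with probability at least $3/4$ on every member of $\mathcal C(v)$ of period $T_n$.

*Proof:* For a finitely supported signed measure $\nu$ on probability laws, write $\mathcal M(\nu):=\int P^{\otimes K}\,d\nu(P)$.

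*Step 1: A signed mixture without coincidences.* Let $\mathcal O$ be the set of laws on $\{\pm1\}^\ell$ under which each bit, given the earlier bits, has conditional probabilities strictly within $v_0/4$ of $1/2$. This is a nonempty open subset of the simplex.

The tensors $P^{\otimes K}$, $P\in\mathcal O$, span all symmetric tensors. Indeed, a linear functional annihilating them is a homogeneous polynomial that vanishes on an open cone, so it is zero.

Since $2^\ell\ge K$, there is a uniform law $\Lambda$ on $K$-tuples of distinct words. It is symmetric, so $\Lambda=\sum_lc_lP_l^{\otimes K}$ for finitely many $P_l\in\mathcal O$, with $\sum_lc_l=1$. Some coefficient is negative, because $\Lambda$ vanishes on constant tuples. Separate the positive and negative coefficients and normalize. This gives probability measures $\pi,\pi'$ on $\mathcal O$ and $\gamma\in(0,1)$ such that
$$\mathcal M(\pi-\gamma\pi')=(1-\gamma)\Lambda.\tag{16}$$

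*Step 2: Segments.* A segment lasts $n\ell+2$ instants. First, node 3 emits $n$ independent words with laws in $\mathcal O$. They are numbered backwards, so word 1 is the latest. At the next instant node 1 emits $U$, and at the last instant node 2 emits $Y$. All other variables are independent fair signs.

In a *linked* segment, $(U,Y)$ is independent of the words and has law $(1+uy/2)/4$.

In an *unlinked* segment of depth $k$, the conditional law of $(U,Y)$ depends only on the value $z$ of word $k$, and equals
$$\tfrac14(1+\eta_ks_zu)(1+\eta_ks'_zy),\qquad\eta_k:=v(k\ell)/2.\tag{17}$$
Here $s,s'$ are tables of signs.

A periodic concatenation of independent segments belongs to $\mathcal C(v)$. At each instant at most one node is not a fair sign, and its conditional probabilities are at least $1/4$. The memory condition is checked as follows.

- The bits of a word depend on lags below $\ell$, with variation at most $v_0/2\le v(\ell)$.
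- The mechanisms (17) depend on lags at most $k\ell+1$, with variation at most $\eta_k\le v(k\ell)$.
- The link in a linked segment acts at lag one.

If all segments are unlinked, the link $(1,2)$ is absent. Each linked segment contributes a phase with $\sigma_{21}^2(t)=1/4$.

*Step 3: Imitating a link.* For each word $z$, give the four values of $(s_z,s'_z)$ the signed weights
$$\tfrac14\big(1+s_zs'_z/(2\eta_k^2)\big).$$
They sum to one and have variation norm at most $\eta_k^{-2}$. Averaging (17) with these weights gives exactly $(1+uy/2)/4$.

Take the product of these signed measures over the $2^\ell<2K$ words. Its norm is at most $\eta_k^{-4K}$. If word $k$ is different in all $K$ periods, the periods use different table entries. On that event the product measure reproduces exactly the law of $K$ linked pairs.

Let $\alpha$ be the prior on linked segments whose word laws are drawn from $\pi^{\otimes n}$. Expand
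$$\pi^{\otimes n}=\sum_{k=1}^n(\gamma\pi')^{\otimes(k-1)}\otimes(\pi-\gamma\pi')\otimes\pi^{\otimes(n-k)}+(\gamma\pi')^{\otimes n}.\tag{18}$$
By (16), the image under $\mathcal M$ of the $k$-th term is supported on the event that word $k$ differs in all $K$ periods. In that term we may therefore replace the linked pair by the signed mixture of tables of depth $k$, without changing its image.

Let $\nu$ be the sum of the $n$ modified terms. It is supported on unlinked segments, has total mass $1-\gamma^n$, and satisfies $\|\nu\|\le H_n-1$. Moreover, $\mathcal M(\alpha)-\mathcal M(\nu)$ is $\gamma^n$ times a probability law.

*Step 4: Two priors.* Let $\alpha_0$ be a point mass on any unlinked segment. Put $H:=1+\|\nu^-\|\le H_n$ and
$$\Pi_1:=\frac{\alpha+\nu^-}{H},\qquad\Pi_0:=\frac{\nu^++\gamma^n\alpha_0}{H}.$$
Both are probability measures, and $TV(\mathcal M(\Pi_1),\mathcal M(\Pi_0))\le\gamma^n$.

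Form one period from $J_n$ segment laws drawn independently from $\Pi_0$, or from $\Pi_1$, and repeat these laws in every period. The two distributions of the record differ in total variation by at most $J_n\gamma^n\le1/16$.

Under $\Pi_0$ the link $(1,2)$ is absent. Under $\Pi_1$ the number of linked segments is binomial with parameters $J_n$ and $1/H$. By Chebyshev's inequality, it is at least $J_n/(2H)$ with probability at least $1-4H/J_n\ge15/16$. In that event $\sigma_{21}\ge\kappa_n$.

A successful algorithm would report the link with probability at most $1/4$ under $\Pi_0$, and at least $45/64$ under $\Pi_1$. This contradicts the bound $1/16$. ■

*Proof of Theorem 6.1:* Lemma 6.2 gives sufficiency in part 1 and the upper bound in part 2. The networks of Theorem 5.2, padded with independent fair signs, have transition probabilities at least $2^{-m}/5$ and belong to every $\mathcal C(v)$. Hence $K^*(v)\ge4$, which completes part 2.

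Suppose $v$ has no exponential bound. Then $v$ is positive and $\limsup v(r)^{1/r}=1$. Fix $K\ge2$ and apply Lemma 6.3 with $v_0=v(\ell)$. By monotonicity, $v(n\ell)=e^{-o(n)}$ along a subsequence of $n$. Along it, $H_n=e^{o(n)}$ and $1/\kappa_n=e^{o(n)}$, whereas $J_n$ and $T_n$ grow exponentially. So eventually $J_n\ge64H_n$, and $T_n$ exceeds any given power of $2/\kappa_n$. Thus $K^*(v)>K$ for every $K$.

For part 3, fix $K\ge2$ and take $v_0=2^{-\ell}$, which serves for all $\rho\ge1/2$. If $\rho$ is close enough to one, then $\gamma\rho^{-4K\ell}<1$, so $H_n$ is bounded. Hence $\kappa_n^{-2}=O(n)$, and $K$ periods fail at period lengths exponential in $\kappa_n^{-2}$. Again $K^*(v)>K$. ■

*Note:* With $v\equiv1$, the networks of Lemma 6.3 have in-degree at most two, memory $L=n\ell+1$, $\beta(L+1)=0$ and $\kappa_n^{-2}=O(L)$, while $T_n$ is exponential in $L$. So for no fixed number of periods can $\Gamma$ in Theorem 5.1 be made polynomial in both $L$ and $1/\kappa$.

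## VII. CONCLUSIONS

For regular, mixing networks with finite memory and a long, known period, four periods are necessary and sufficient to recover the directed graph up to a prescribed link strength. The dynamics may be nonlinear and unrelated from one phase to the next. For binary networks of fixed size with transition probabilities bounded below, a fixed number of polynomially long periods suffices exactly when the memory fades exponentially, and no single number serves for all exponential rates.

These results concern the information in a record. The constants in the algorithms are very large, and practical performance has not been assessed. The number of periods supplied by Lemma 6.2 depends on the network size. It remains open whether a degree bound removes this dependence, and whether four periods of unrestricted length suffice for slowly fading memory.
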